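\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hatm}{\widehat{m}}

\title{A sharp sample size threshold for imposing non-overlapping probability sums on a multinomial estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cells of a multinomial distribution are divided into a fixed number of disjoint groups, whose probabilities $c_i$ are fixed and known. Sheena observed that the maximum likelihood estimator which uses these sums can have a larger Kullback--Leibler risk than the relative frequencies. We determine how much of this effect can be removed by any other estimator that reproduces the sums. As in Sheena's work, the estimate is the first argument of the divergence, and samples with an empty group are discarded. If the sample size $n$ tends to infinity, group $i$ has $J_i$ cells, and $nc_i/J_i\to\rho_i\in(0,\infty]$, then the minimax excess risk over the relative frequencies is $n^{-1}\sum_i(1-c_i)V(\rho_i)+o(n^{-1})$. The function $V$ is explicit, decreases from $1/2$ to $-1/2$, and vanishes at $\rho^*\approx0.385$. So, for large $n$, every estimator that reproduces the sums is somewhere worse than the relative frequencies if all $\rho_i<\rho^*$, and one of them is better everywhere if all $\rho_i>\rho^*$. The lower bound uses a prior built from the Landau distribution. The matching estimator rests on a characterization of this prior by Carlson's theorem.
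\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62C20; Secondary 62F12, 62C12, 62H17

\section{Introduction}
\label{sec:int}
When a submodel is flat with respect to the divergence used as the loss, the Pythagorean theorem shows that projecting an estimator onto the submodel cannot increase its risk (Amari \cite{Amari}). In that situation it costs nothing to require that an estimate agree with correct prior knowledge. Sheena \cite{Sheena} studied a multinomial problem in which the submodel and the divergence do not fit together in this way, and found that the maximum likelihood estimator (MLE) of the submodel can be worse than that of the full model.

There are two possible explanations. Maximum likelihood may be a poor way of imposing the knowledge, or the loss may be forced on every estimator that agrees with the knowledge. This paper separates the two. We work under the following conditions.
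\begin{enumerate}
\item The cells are partitioned into groups, and the probability of each group is known exactly.
\item The estimator has to reproduce these probabilities. Otherwise it is arbitrary.
\item Its Kullback--Leibler (K-L) risk is compared with that of the relative frequencies, at every distribution compatible with the knowledge.
\end{enumerate}
The second condition is common in official statistics. A table of occupation by region estimated from a survey, for instance, is often required to add up to the regional totals of the census. The question is how large the survey must be before this can be done with no loss of accuracy, whatever the true table is.

We now formulate the problem. Fix $I\ge2$ and positive numbers $c_1,\ldots,c_I$ with sum one. The submodel, called a non-overlapping $m$-aggregation submodel in \cite{Sheena}, is
\[
\mathcal M^*\triangleq\Bigl\{m=(m_{ij})_{1\le i\le I,\,1\le j\le J_i}\ \Big|\ m_{ij}>0,\ \sum_{j}m_{ij}=c_i\ \ (1\le i\le I)\Bigr\}.
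\]
Let $X=(X_{ij})$ be the counts in a sample of size $n\ge I$. Put $K_i\triangleq\sum_jX_{ij}$, and let $\hatm\triangleq X/n$ be the relative frequencies, that is, the MLE of the full model. An estimator $d=(d_{ij}(X))$ is \emph{calibrated} if $d_{ij}\ge0$ and $\sum_jd_{ij}=c_i$ for every $i$. The submodel MLE $c_iX_{ij}/K_i$ is one example. The loss and the risk are those of \cite{Sheena}:
\[
D[d:m]\triangleq\sum_{i,j}d_{ij}\log\frac{d_{ij}}{m_{ij}},\qquad ED[d:m]\triangleq E^*\bigl[D[d:m]\bigr],
\]
where $E^*$ is the expectation given that $K_i\ge1$ for all $i$. We study the minimax excess risk
\begin{equation}
\label{def_Delta}
\Delta_n\triangleq\inf_{d\ \text{calibrated}}\ \sup_{m\in\mathcal M^*}\bigl\{ED[d:m]-ED[\hatm:m]\bigr\}.
\end{equation}
If $\Delta_n<0$, some calibrated estimator dominates $\hatm$. If $\Delta_n>0$, none does.

For fixed $m$, Sheena \cite{Sheena} expanded the excess risk of the submodel MLE up to the order $n^{-2}$, building on \cite{Sheena2}. With $\rho_i=nc_i/J_i$, the expected number of observations per cell in group $i$, the two terms of that expansion can be written as
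\begin{equation}
\label{sheena_exp}
\frac1n\sum_{i=1}^I(1-c_i)\Bigl(-\frac12+\frac1{2\rho_i}\Bigr)+\frac{a(c)}{n^2},
\end{equation}
where $a(c)$ depends on $c_1,\ldots,c_I$ only. The term $-1/2$ is the gain from the smaller dimension, and $1/(2\rho_i)$ is a penalty. Simulations in \cite{Sheena} show that the excess risk can indeed be positive.

Our main result (Theorems \ref{th_lower} and \ref{th_upper}) is that, if $n\to\infty$ and $nc_i/J_i\to\rho_i\in(0,\infty]$, then
\begin{equation}
\label{main}
n\Delta_n\longrightarrow\sum_{i=1}^I(1-c_i)V(\rho_i),
\end{equation}
with the function $V$ given in \eqref{def_V}. Three properties of $V$ show how far the results of \cite{Sheena} can be improved by changing the estimator. First, $V(\rho)=-1/2+1/(2\rho)+O(\rho^{-3/2})$ as $\rho\to\infty$. Thus no calibrated estimator can reduce the coefficient of the penalty in \eqref{sheena_exp} uniformly in $m$. Second, $V(\rho)\to1/2$ as $\rho\to0$. In very sparse tables the knowledge costs, in the worst case, as much as it gains in the classical limit. Third, $V$ has a single zero $\rho^*\approx0.385$, which is the threshold for domination (Corollary \ref{coro_threshold}). The submodel MLE does not attain this threshold, since it still loses at one observation per cell (Section \ref{sec:num}).

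The adjustment of tables to known margins goes back to Deming and Stephan \cite{DS}; see also Ireland and Kullback \cite{IK}. Niebuhr and Trabs \cite{NT} computed the reduction of the asymptotic variance when one margin of a fixed table is known. These papers, like \cite{Sheena}, analyse particular estimators. We know of no earlier lower bound for \eqref{def_Delta}. For large alphabets, empirical Bayes estimators have been studied by Orlitsky and Suresh \cite{OS} and Han et al.\ \cite{Han}, with the arguments of the divergence in the opposite order and without known sums. Our estimator also uses the empirical Bayes idea of Robbins \cite{Robbins}.

The ingredients of our prior are known. Letac \cite{Letac} showed that the Landau distribution is dual to the Poisson distribution, and used it to describe the dual of the multinomial family. Barron, Roos and Watanabe \cite{BRW} represented Shtarkov's normalized maximum likelihood as a possibly signed mixture. They also announced, for Bernoulli trials, a prior under which the posterior mean of the log odds equals its MLE whenever the latter is finite. The law $f_\rho$ below is the tilted Stirling ratio distribution of Yang and Barron \cite{YB}. What we need in addition is the behaviour of the posterior when the sample size differs from the one for which the prior was designed, and a uniqueness property of the prior. The latter is analogous to the characterization of the gamma prior by a linear posterior mean (see Dytso and Poor \cite{DP}).

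\section{Minimax excess risk of calibrated estimators}
\label{sec:main}
Throughout, $I$ and the $c_i$ are fixed, $\kappa_i\triangleq nc_i$, and $0^0=1$. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Reduction to the second-stage models}
As in \cite{Sheena}, we regard each observation as the choice of a group followed by the choice of a cell. Write
\[
m_{ij}=c_ip_{ij},\qquad d_{ij}=c_iq_{ij},\qquad \hp_{ij}=X_{ij}/K_i .
\]
The law of $(K_1,\ldots,K_I)$ is the same for all $m\in\mathcal M^*$.

\begin{lemma}
\label{lem_support}
If the supremum in \eqref{def_Delta} is finite for a calibrated $d$, then $d_{ij}(x)=0$ whenever $x_{ij}=0$ and $x$ has no empty group. Moreover, $\Delta_n$ is nondecreasing in each $J_i$.
\end{lemma}
\begin{proof}
If an estimator vanishes on unobserved cells, each term of its risk that contains $\log m_{ij}$ also contains the factor $m_{ij}$. Its risk therefore extends continuously to the closure of $\mathcal M^*$. In particular, the risk of $\hatm$ is bounded. If $d_{ij}(x)>0$ and $x_{ij}=0$, let $m_{ij}\to0$ while the other probabilities stay bounded away from zero. The probability of $x$ stays bounded away from zero, so the risk of $d$ tends to infinity. This proves the first claim.

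An estimator with a finite supremum thus restricts to a calibrated estimator for any table obtained by deleting cells. By continuity, the supremum for the smaller table is no larger.
\end{proof}

Consider one group and drop the index $i$. Given $K=k\ge1$, the counts $x=(x_1,\ldots,x_J)$ are multinomial with parameters $k$ and $p$; we write $E_k$ for this expectation. Put $\lambda_j\triangleq kp_j$. For a function $\phi(r,\lambda)$ of $r\in\{1,2,\ldots\}$ and $\lambda>0$, define
\[
\av{\phi}\triangleq\sum_{j:\,x_j\ge1}\hp_j\,\phi(x_j,\lambda_j),\qquad
\nabla\phi(r,\lambda)\triangleq(r-1)\{\phi(r,\lambda)-\phi(r-1,\lambda)\},
\]
with $\nabla\phi(1,\lambda)=0$. Let $\cov(\phi,\chi)\triangleq\av{\phi\chi}-\av\phi\av\chi$ and $\var(\phi)\triangleq\cov(\phi,\phi)$. Two functions will appear repeatedly:
\[
\ell(r,\lambda)\triangleq\log\frac r\lambda,\qquad \beta(r)\triangleq\nabla\ell=(r-1)\log\frac r{r-1},\quad\beta(1)=0 .
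\]
Note that $\av\ell=D[\hp:p]$, and that $\beta$ increases to $1$.

Let $k\ge2$ and delete the last observation. Given $x$, it lies in cell $j$ with probability $\hp_j$. Let $\av\phi^-$ be the average formed from the other $k-1$ observations, with the $\lambda_j$ unchanged. If the deleted observation lies in cell $j$, then
\begin{equation}
\label{deletion}
(k-1)\bigl(\av\phi-\av\phi^-\bigr)=(\phi+\nabla\phi)(x_j,\lambda_j)-\av\phi .
\end{equation}
The conditional mean of the right-hand side given $x$ is $\av{\nabla\phi}$. We combine this with the identity
\begin{equation}
\label{stein}
E[(K-\kappa)f(K)]=(1-c)\,E\bigl[K\{f(K)-f(K-1)\}\bigr],\qquad K\sim\mathrm{Bin}(n,c),
\end{equation}
which follows by summation by parts.

Let $\mathcal A$ be the event that $|K_i-\kappa_i|\le n^{2/3}$ for all $i$. Its complement has probability at most $2I\exp(-2n^{1/3})$. Hence, for a function $f$ of $(K_1,\ldots,K_I)$ bounded by a fixed power of $n$, the quantities $E[f]$, $E^*[f]$ and $E[f\one_{\mathcal A}]$ differ by $o(1)$. We use this without further comment.

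\begin{lemma}
\label{lem_reduction}
Suppose that $J_i=O(n)$ for all $i$. Uniformly in $m\in\mathcal M^*$ and in calibrated $d$,
\[
n\bigl\{ED[d:m]-ED[\hatm:m]\bigr\}=\sum_{i=1}^IH_i+o(1),
\]
where, with the index $i$ dropped,
\begin{equation}
\label{def_H}
H\triangleq(1-c)\Bigl(\frac12-E^*\av\beta\Bigr)+\kappa\,E^*\bigl[D[q:p]-D[\hp:p]\bigr].
\end{equation}
\end{lemma}
\begin{proof}
By the chain rule, $n\{D[d:m]-D[\hatm:m]\}$ equals
\[
\sum_i\kappa_i\bigl(D[q_i:p_i]-D[\hp_i:p_i]\bigr)-\sum_i(K_i-\kappa_i)D[\hp_i:p_i]-\sum_iK_i\log\frac{K_i}{\kappa_i}.
\]
The mean of the last sum does not depend on $m$, and it tends to $(I-1)/2=\sum_i(1-c_i)/2$ (see \cite{Sheena2}). For the middle sum, put $R(k)\triangleq E_kD[\hp:p]\in[0,\log J]$ and $R(0)\triangleq0$. Since $E_k\av\ell^-=R(k-1)+\log\{(k-1)/k\}$, equation \eqref{deletion} gives
\[
(k-1)\{R(k-1)-R(k)\}=\beta(k)-E_k\av\beta\qquad(k\ge2).
\]
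By \eqref{stein}, $-E^*[(K-\kappa)R(K)]=(1-c)(1-E^*\av\beta)+o(1)$. Adding the three terms proves the lemma.
\end{proof}

\subsection{The limit function}
For $0<\rho<\infty$, define $T\in(0,1)$ and $z\in(0,1/e)$ by
\[
\rho=\frac T{(1-T)^2},\qquad z=Te^{-T}.
\]
Both increase with $\rho$. The series $\sum_{r\ge0}r^rz^r/r!=1/(1-T)$ for the tree function (see \cite{Corless}) and its derivative show that
\[
f_\rho(r)\triangleq(1-T)\frac{r^rz^r}{r!}\qquad(r\ge0)
\]
is a probability distribution with mean $\rho$. Let $\pi_\rho(r)\triangleq rf_\rho(r)/\rho$ for $r\ge1$, and let $\mathsf E_\rho$, $\Var_\rho$ and $\Cov_\rho$ refer to $\pi_\rho$. Put
\[
\mu(r)\triangleq\frac{(r+1)^{r+1}}{r^r}\quad(r\ge0),\qquad\gamma(r)\triangleq\mu(r)\log\Bigl(1+\frac1r\Bigr)\quad(r\ge1).
\]
Then $er\le\mu(r)\le e(r+1)$. From $zf_\rho(r)\mu(r)=(r+1)f_\rho(r+1)$ we obtain
\begin{equation}
\label{recursion}
\sum_{r\ge0}f_\rho(r)\mu(r)=\frac\rho z,\qquad\pi_\rho(r+1)\beta(r+1)=z\gamma(r)\pi_\rho(r),\qquad\mathsf E_\rho\beta=z\,\mathsf E_\rho\gamma .
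\end{equation}
The function in \eqref{main} is
\begin{equation}
\label{def_V}
V(\rho)\triangleq\frac12-\mathsf E_\rho\beta-\frac{z^2}2\Var_\rho\gamma,\qquad V(\infty)\triangleq-\frac12 .
\end{equation}

\begin{lemma}
\label{lem_V}
\begin{enumerate}
\item[(a)] The sequence $\gamma(r)$ decreases from $4\log2$ to $e$.
\item[(b)] For fixed $\zeta\in[0,1/e]$, the function $\rho\mapsto\mathsf E_\rho\beta+\frac12\zeta^2\Var_\rho\gamma$ is strictly increasing.
\item[(c)] $V$ is continuous and strictly decreasing, $V(0+)=1/2$, and $V(\rho)=-\frac12+\frac1{2\rho}+O(\rho^{-3/2})$ as $\rho\to\infty$. Its zero $\rho^*$ lies in $(0.377,\,0.394)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Treat $r\ge1$ as a real variable and put $y=\log(1+1/r)$. The inequalities $(r+\frac12)^{-1}<y<\{r(r+1)\}^{-1/2}$ give
\begin{gather*}
0<-(\log\gamma)'(r)=\frac1{r(r+1)y}-y<\frac1{4r(r+\frac12)(r+1)},\\
\beta'(r+1)=y-\frac1{r+1}>\frac1{2(r+\frac12)(r+1)} .
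\end{gather*}
This proves (a), and also $\gamma(r)-e=O(r^{-2})$. Since $\gamma<4$ and $\beta$ is concave, it follows that $\gamma(r)-\gamma(r+1)<2\{\beta(r+1)-\beta(r)\}$. The interval $[e,4\log2]$ is shorter than $0.055$. So for $t$ in this interval, $\beta(r)+\frac12\zeta^2(\gamma(r)-t)^2$ is a strictly increasing sequence. The family $\pi_\rho$ has a strictly monotone likelihood ratio, hence the mean of this sequence is strictly increasing in $\rho$. Minimizing over $t$ proves (b).

As $z$ increases with $\rho$, (b) shows that $V$ is strictly decreasing. Continuity is clear, and $\pi_\rho(1)\to1$ as $\rho\to0$. Put $\delta=1-T$. As $\rho\to\infty$,
\[
\rho^{-1}=\delta^2+O(\delta^3),\qquad ez=1-\delta^2/2+O(\delta^3),\qquad\pi_\rho(r)\le\delta^3\sqrt r/T,
\]
the last by Stirling's formula. Hence $\mathsf E_\rho\gamma-e$ and $\Var_\rho\gamma$ are $O(\delta^3)$, and \eqref{recursion} gives the expansion. Finally, (a) and \eqref{recursion} imply
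\[
\tfrac12-4z\log2-\tfrac18(0.055z)^2\le V(\rho)\le\tfrac12-ez .
\]
The left side is positive at $T=0.226$, and the right side is negative at $T=0.232$. These values give the bounds for $\rho^*$.
\end{proof}
Summing the series numerically gives $\rho^*\approx0.385$, with $T\approx0.229$.

\subsection{Lower bound for all calibrated estimators}
\label{sec:lower}
There is a probability distribution $\nu$ on $(0,\infty)$ such that
\[
\int w^s\,\nu(dw)=s^s\qquad(s\ge0).
\]
It is the law of $e^{-Z}$, where $Z$ has the Landau distribution, a totally skewed stable law of index one (see \cite[Section 4]{Letac}). For an integer $r\ge0$, let $Q_r(dw)\triangleq r^{-r}w^r\nu(dw)$. This distribution has mean $\mu(r)$. If $r\ge1$, $W\sim Q_r$ and $U\triangleq\log\{W/(er)\}$, then
\begin{equation}
\label{cgf}
\log E[e^{sU}]=(r+s)\log(1+s/r)-s\qquad(s>-r).
\end{equation}
Differentiating at $s=0$ and at $s=1$, we find
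\begin{equation}
\label{moments}
E[U]=0,\qquad E[U^2]=1/r,\qquad\Cov(U,W)=\gamma(r).
\end{equation}

The prior for one group is defined as follows. Let $k_0\triangleq\lfloor\kappa\rfloor$ and $S\triangleq W_1+\cdots+W_J$. Give $(W_1,\ldots,W_J)$ the density proportional to $S^{k_0}$ with respect to $\nu^{\otimes J}$, and set $p_j=W_j/S$. Independent priors of this form for the $I$ groups define a prior on $\mathcal M^*$.

Suppose that the counts $x$ in the group have total $k=k_0+h$. Let $Q_x\triangleq\bigotimes_jQ_{x_j}$, with expectation $E_x$. The likelihood is proportional to $S^{-k}\prod_jW_j^{x_j}$. Hence the posterior of $(W_j)$, given the whole table, has the density
\[
L\triangleq S^{-h}/E_x[S^{-h}]
\]
with respect to $Q_x$. For observed cells put $U_j\triangleq\log\{W_j/(ex_j)\}$ and $\eta_j\triangleq E_x[LU_j]$. Sums involving these quantities run over the observed cells. If $q$ vanishes on the other cells, then
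\[
D[q:p]-D[\hp:p]=D[q:\hp]-\sum_j(q_j-\hp_j)U_j .
\]
Taking the posterior mean and minimizing over $q$, we obtain, whenever the $\eta_j$ are finite,
\begin{equation}
\label{def_Gamma}
E\bigl[D[q:p]-D[\hp:p]\bigm|X\bigr]\ge-\Gamma,\qquad\Gamma\triangleq\log\sum_j\hp_je^{\eta_j}-\sum_j\hp_j\eta_j .
\end{equation}
If $h=0$, then $\Gamma=0$ by \eqref{moments}, so nothing can be gained over $\hp$. However, $h$ is typically of order $\sqrt n$. Lemma \ref{lem_posterior} in the Appendix shows that $\Gamma$ is then of order $1/n$ at most, and evaluates it.

\begin{theo}
\label{th_lower}
If $n\to\infty$ and $nc_i/J_i\to\rho_i\in(0,\infty]$ for every $i$, then
\[
\liminf_{n\to\infty}n\Delta_n\ge\sum_{i=1}^I(1-c_i)V(\rho_i).
\]
\end{theo}
\begin{proof}
By Lemma \ref{lem_support}, we may assume that the estimator vanishes on unobserved cells. By Lemma \ref{lem_reduction}, it suffices to bound the prior mean of $H$ in each group. We use \eqref{def_Gamma} on $\mathcal A$, and $D[q:p]\ge0$ and $R(k)\le\log J$ outside $\mathcal A$. The prior mean of $H$ is then at least
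\begin{equation}
\label{bayes_H}
(1-c)\Bigl(\frac12-E^*\av\beta\Bigr)-E[\kappa\Gamma\one_{\mathcal A}]+o(1),
\end{equation}
where the expectations now include the prior. This bound does not depend on the estimator. Put $\bar S\triangleq\sum_{j=1}^J\mu(x_j)$. By Lemma \ref{lem_posterior}, on $\mathcal A$,
\begin{equation}
\label{Gamma_asym}
0\le\kappa\Gamma\le C\Bigl(1+\frac{h^2}\kappa\Bigr),\qquad
\kappa\Gamma=\frac{h^2}{2\kappa}\Bigl(\frac K{\bar S}\Bigr)^2\var(\gamma)+o_P(1).
\end{equation}
The variables $h^2/\kappa$ are uniformly integrable, and their means tend to $1-c$.

Let $N_r$ be the number of cells with count $r$, and let $\one_r$ be the indicator of the count $r$, so that $\av{\one_r}=rN_r/K$. If $\rho=\infty$, then $\av{\one_r}\le rJ/K\to0$ on $\mathcal A$ for each $r$. Hence $\av\beta\to1$ and $\var(\gamma)\to0$. Since $\bar S\ge K$, \eqref{bayes_H} tends to $-(1-c)/2$.

Let $\rho<\infty$. A sample of size $k_0$ has marginal probabilities proportional to $\prod_jx_j^{x_j}/x_j!$. This is the law of $J$ independent variables with distribution $f_{k_0/J}$, conditioned on their sum being equal to its mean $k_0$. The local central limit theorem holds uniformly for $k_0/J$ in a compact subset of $(0,\infty)$, so the conditioning event has probability at least $J^{-1/2}/C$. Without the conditioning, Chebyshev's inequality gives $P(|N_r/J-f_\rho(r)|>\varepsilon)=O(1/J)$. Therefore $N_r/J\to f_\rho(r)$ in probability under the conditioning as well.

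Adding or deleting $|h|=o(J)$ observations changes $N_r$ by at most $|h|$. So the same limit holds for the actual sample of size $K$, and $\av{\one_r}\to\pi_\rho(r)$. As $\pi_\rho$ has total mass one, $\av\phi\to\mathsf E_\rho\phi$ in probability for every bounded sequence $\phi(r)$. We apply this to $\beta$, $\gamma$, $\gamma^2$ and $(\mu(r)-1)/r$. By \eqref{recursion}, the last choice gives
\[
\frac{\bar S}K=\frac JK+\Bigl\langle\frac{\mu(r)-1}r\Bigr\rangle\longrightarrow\frac1\rho\sum_{r\ge0}f_\rho(r)\mu(r)=\frac1z .
\]
By \eqref{Gamma_asym} and uniform integrability, $E[\kappa\Gamma\one_{\mathcal A}]\to\frac12(1-c)z^2\Var_\rho\gamma$. Thus \eqref{bayes_H} tends to $(1-c)V(\rho)$.
\end{proof}

\subsection{An estimator that attains the bound}
\label{sec:upper}
We describe $p$ by its \emph{profile} $\sum_jp_j\delta_{\lambda_j}$. Limits of profiles will lie in the set
\[
\mathcal G_\rho\triangleq\Bigl\{\text{probability measures $G$ on $[0,\infty]$}\ \Big|\ \int\lambda^{-1}\,dG\le\rho^{-1}\Bigr\},
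\]
which is compact under weak convergence. Mass at $\infty$ is allowed, while mass at $0$ is excluded. Let $\mathcal F$ be the linear span of $\beta$, $\ell$, and the functions $\one_r$ and $\one_r\ell$ for $r\ge1$. For $\phi\in\mathcal F$, put
\[
[\phi]_G\triangleq\int E\bigl[\phi(1+\mathrm{Poi}(\lambda),\lambda)\bigr]\,G(d\lambda).
\]
At $\lambda=\infty$ the integrand is defined as $1$ for $\beta$, and as $0$ for $\ell$, $\one_r$ and $\one_r\ell$. Lemma \ref{lem_lln} in the Appendix shows that $[\phi]_G$ is continuous on $\mathcal G_\rho$, and that it is the limit of $\av\phi$ when the profile tends to $G$. Define
\[
\psi_r(G)\triangleq[\one_r\ell]_G-[\one_r]_G[\ell]_G .
\]
This is the limiting derivative of the loss with respect to the weight given to the cells observed $r$ times. If it is not zero, a small change of that weight improves on $\hp$. The next lemma describes the profiles for which no such improvement exists.

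\begin{lemma}
\label{lem_rigid}
Let $0<\rho<\infty$ and $G\in\mathcal G_\rho$. Suppose that $\psi_r(G)=0$ for all $r\ge1$. Then either $G=\delta_\infty$, or $G$ has no mass at $\infty$ and there is $\rho'\in[\rho,\infty)$ such that $[\one_r]_G=\pi_{\rho'}(r)$ for all $r$.
\end{lemma}
\begin{proof}
We use Carlson's theorem \cite[Section 9.2]{Boas}: if $f$ is holomorphic and of exponential type on $\operatorname{Re}s\ge0$, satisfies $|f(it)|\le Ce^{a|t|}$ for some $a<\pi$, and vanishes at $0,1,2,\ldots$, then $f\equiv0$.

Assume that $G\ne\delta_\infty$. For $s=\sigma+it$ with $\sigma>0$, let
\[
\Phi(s)\triangleq\int_{(0,\infty)}\lambda^{s-1}e^{-\lambda}\,G(d\lambda).
\]
This function is holomorphic, and $|\Phi(s)|\le\rho^{-1}\sup_\lambda\lambda^\sigma e^{-\lambda}=\rho^{-1}(\sigma/e)^\sigma$. We have
\[
[\one_r]_G=\frac{\Phi(r)}{(r-1)!},\qquad[\one_r\ell]_G=\frac{\Phi(r)\log r-\Phi'(r)}{(r-1)!}.
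\]
With $b\triangleq[\ell]_G$, the hypothesis becomes $\Phi'(r)=(\log r-b)\Phi(r)$. Put $z'\triangleq e^{-b-1}$ and $F(s)\triangleq\Phi(s)/(z's)^s$. Then $F'(r)=0$ for $r=1,2,\ldots$. Since $|s^s|\ge\sigma^\sigma e^{-\pi|t|/2}$,
\[
|F(s)|\le\rho^{-1}e^{b\sigma+\pi|t|/2}.
\]
By Cauchy's estimate, $F'$ obeys the same bound, up to a constant, on $\sigma\ge1$. Carlson's theorem applied to $F'(s+1)$ shows that $F$ is a constant $A$. Thus $\Phi(s)=A(z's)^s$, and $A>0$.

The series $\sum_r[\one_r]_G=G((0,\infty))$ converges. By Stirling's formula this forces $z'<1/e$, that is, $b>0$. Summing the equations $[\one_r\ell]_G=b[\one_r]_G$, which is justified by \eqref{ell_bound}, gives $b=b\,G((0,\infty))$. Hence $G$ has no mass at $\infty$. Let $\rho'$ and $T'$ correspond to $z'$. Then $[\one_r]_G=\pi_{\rho'}(r)$ and $A=(1-T')/\rho'$. Finally, with $\Phi(0)=\Phi(0+)=A$,
\[
\frac1\rho\ge\int\frac{dG}\lambda=\sum_{r\ge0}\frac{\Phi(r)}{r!}=\frac A{1-T'}=\frac1{\rho'} .\qedhere
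\]
\end{proof}

We now define the estimator for a group with $\rho<\infty$. Fix $\varepsilon\in(0,1)$. Let $g(r)=z(\gamma(r)-e)$ for $r\le r_0$ and $g(r)=0$ for $r>r_0$, where $r_0$ is so large that $\sup_r|g(r)-z(\gamma(r)-e)|\le\varepsilon$. Let $\widehat G$ minimize $\sum_r2^{-r}|\av{\one_r}-[\one_r]_G|$ over $G\in\mathcal G_\rho$. It depends on the data only. For an integer $M$ to be chosen, put
\[
v(r)\triangleq M\psi_r(\widehat G)\quad(r\le M),\qquad v(r)\triangleq0\quad(r>M).
\]
If $|K-\kappa|>n^{2/3}$, take $q=\hp$. Otherwise let $q$ vanish on unobserved cells, and on observed cells take
\begin{equation}
\label{estimator}
q_j=\hp_j\{1+u(x_j)\},\qquad u(r)\triangleq-\frac{K-\kappa}\kappa\bigl(g(r)-\av g\bigr)-\frac1\kappa\bigl(v(r)-\av v\bigr).
\end{equation}
Each $\psi_r$ is bounded on $\mathcal G_\rho$, so $u=O(n^{-1/3})$ uniformly. Also $\av u=0$. Hence $q$ is a probability vector for large $n$. The first correction in \eqref{estimator} imitates the Bayes rule of Section \ref{sec:lower}. The second deals with the profiles to which Lemma \ref{lem_rigid} does not apply.

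\begin{theo}
\label{th_upper}
If $n\to\infty$ and $nc_i/J_i\to\rho_i\in(0,\infty]$ for every $i$, then
\[
\lim_{n\to\infty}n\Delta_n=\sum_{i=1}^I(1-c_i)V(\rho_i).
\]
\end{theo}
\begin{proof}
By Theorem \ref{th_lower} and Lemma \ref{lem_reduction}, it suffices to find, for each group and each $\varepsilon$, an estimator with $\limsup_n\sup_pH\le(1-c)V(\rho)+2\varepsilon$. If $\rho=\infty$, take $q=\hp$. Since $\av{\one_r}\le rJ/K$, we have $H\to-(1-c)/2$ uniformly in $p$. From now on let $\rho<\infty$, and use \eqref{estimator}.

\emph{Step 1: the limit of $H$.} Fix $M$ and take any sequence $p=p^{(n)}$. Pass to a subsequence along which $\sum_jp_j\delta_{\kappa p_j}$ converges weakly to some $G$. The integral of $\lambda^{-1}$ under these measures is $J/\kappa\to1/\rho$, so $G\in\mathcal G_\rho$. For every sequence $k$ with $|k-\kappa|\le n^{2/3}$, the profile $\sum_jp_j\delta_{kp_j}$ has the same limit. The limits given by Lemma \ref{lem_lln} are therefore uniform over this range of $k$. For $K$ in this range,
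\begin{align}
\kappa\bigl(D[q:p]-D[\hp:p]\bigr)&=\kappa\av{u\ell}+\kappa\av{(1+u)\log(1+u)}\nonumber\\
&=-(K-\kappa)\cov(g,\ell)-\cov(v,\ell)\nonumber\\
&\qquad+\frac{(K-\kappa)^2}{2\kappa}\{\var(g)+o(1)\}+o(1).\label{three_terms}
\end{align}
The mean of the third term tends to $\frac12(1-c)([g^2]_G-[g]_G^2)$.

By the definition of $\widehat G$,
\[
\sum_r2^{-r}\bigl|[\one_r]_{\widehat G}-[\one_r]_G\bigr|\le2\sum_r2^{-r}\bigl|\av{\one_r}-[\one_r]_G\bigr|\longrightarrow0
\]
in probability. The map $G\mapsto([\one_r]_G)_{r\ge1}$ is continuous and injective on the compact set $\mathcal G_\rho$, so $\widehat G\to G$ in probability. Therefore
\[
\cov(v,\ell)=M\sum_{r\le M}\psi_r(\widehat G)\cov(\one_r,\ell)\longrightarrow M\sum_{r\le M}\psi_r(G)^2\quad\text{in }L^1 .
\]

For the first term of \eqref{three_terms}, put $A(k)\triangleq E_k\cov(g,\ell)$ and $A(0)\triangleq0$. Since $E_k\av{\ell^2}\le J/k$, we have $|A(k)|\le C\sqrt J$. Adding a constant to $\ell$ does not change the covariance, so $A(k-1)=E_k[\av{g\ell}^--\av g^-\av\ell^-]$. Apply \eqref{deletion} to $g\ell$, $g$ and $\ell$. The product of the right-hand sides of \eqref{deletion} for $g$ and for $\ell$ has bounded mean in the above range of $k$. Hence
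\[
(k-1)\{A(k)-A(k-1)\}=E_k\bigl[\av{\nabla(g\ell)}-\av{\nabla g}\av\ell-\av g\av\beta\bigr]+O(1/k).
\]
Now $\nabla(g\ell)=(\nabla g)\ell+g_-\beta$, where $g_-(r)\triangleq g(r-1)$ and $g(0)\triangleq0$. The sequences $\nabla g$ and $g_-\beta$ have finite support. So the last display tends to
\[
B(G)\triangleq\sum_r\nabla g(r)\,\psi_r(G)+[g_-\beta]_G-[g]_G[\beta]_G .
\]
By \eqref{stein}, $E[(K-\kappa)A(K)]\to(1-c)B(G)$. Altogether, $H$ tends to
\begin{gather*}
F_M(G)\triangleq(1-c)\Lambda(G)-M\sum_{r\le M}\psi_r(G)^2,\\
\text{where}\quad\Lambda(G)\triangleq\frac12-[\beta]_G-B(G)+\frac12\bigl([g^2]_G-[g]_G^2\bigr).
\end{gather*}
This argument applies within any subsequence of any sequence $p^{(n)}$. Hence $\limsup_n\sup_pH\le\max_{\mathcal G_\rho}F_M$.

\emph{Step 2: the profiles with $\psi_r(G)=0$ for all $r$.} We claim that $\Lambda(G)\le V(\rho)+\varepsilon$ for these. If $G=\delta_\infty$, then $\Lambda(G)=-1/2<V(\rho)$. Otherwise take $\rho'\ge\rho$ from Lemma \ref{lem_rigid}, with the corresponding $z'\ge z$. By \eqref{recursion}, $B(G)=z'\Cov_{\rho'}(g,\gamma)$. Replacing $g$ by $z(\gamma-e)$ changes $\Lambda(G)$ by at most $\varepsilon$, because $g$ and $\gamma-e$ take values in $[0,0.055]$. Hence
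\begin{align*}
\Lambda(G)&\le\frac12-\mathsf E_{\rho'}\beta-\Bigl(zz'-\frac{z^2}2\Bigr)\Var_{\rho'}\gamma+\varepsilon\\
&\le\frac12-\mathsf E_{\rho'}\beta-\frac{z^2}2\Var_{\rho'}\gamma+\varepsilon\ \le\ V(\rho)+\varepsilon,
\end{align*}
where the last inequality is Lemma \ref{lem_V}(b).

\emph{Step 3: the choice of $M$.} The sets $\{G\in\mathcal G_\rho\mid F_M(G)\ge(1-c)V(\rho)+2\varepsilon\}$ are compact and decrease with $M$. A point of their intersection would satisfy $\psi_r(G)=0$ for all $r$, which Step 2 rules out. So one of these sets is empty, and we use that value of $M$.
\end{proof}

Since $\Delta_n$ is monotone in the numbers of cells, the threshold can be stated with no assumption on their growth.

\begin{coro}
\label{coro_threshold}
Fix $I$, $c_1,\ldots,c_I$ and $\varepsilon\in(0,\rho^*)$. There are $\delta>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and all $J_1,\ldots,J_I$.
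\begin{enumerate}
\item[(a)] If $nc_i\le(\rho^*-\varepsilon)J_i$ for all $i$, then every calibrated $d$ satisfies $ED[d:m]\ge ED[\hatm:m]+\delta/n$ for some $m\in\mathcal M^*$.
\item[(b)] If $nc_i\ge(\rho^*+\varepsilon)J_i$ for all $i$, then some calibrated $d$ satisfies $ED[d:m]\le ED[\hatm:m]-\delta/n$ for all $m\in\mathcal M^*$.
\end{enumerate}
\end{coro}
\begin{proof}
By Lemma \ref{lem_support}, it is enough to take $J_i=\lceil nc_i/(\rho^*-\varepsilon)\rceil$ in (a) and $J_i=\lfloor nc_i/(\rho^*+\varepsilon)\rfloor$ in (b). By Theorem \ref{th_upper} and Lemma \ref{lem_V}, $n\Delta_n$ then tends to $(I-1)V(\rho^*-\varepsilon)>0$ and to $(I-1)V(\rho^*+\varepsilon)<0$, respectively.
\end{proof}

\section{Numerical examples}
\label{sec:num}
The limiting values in this section were obtained by summing the defining series. They are not used in the proofs.

\bigskip\noindent
--\textit{Example 1}--\\
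Let $I=2$, $c_1=c_2=1/2$ and $J_1=J_2$, so that $n\Delta_n\to V(\rho)$. For comparison, take the submodel MLE at the uniform distribution. By Lemmas \ref{lem_reduction} and \ref{lem_lln}, $n$ times its excess risk tends to
\[
V_0(\rho)\triangleq\tfrac12-E\bigl[\beta(1+\mathrm{Poi}(\rho))\bigr].
\]
Example 1-1 of \cite{Sheena} is this case with $200$ cells. The last row of Table \ref{tab} is $n$ times the difference of the two simulated risks reported there for $n=100$, $200$ and $400$.

\begin{table}[ht]
\caption{Excess risk over the relative frequencies, multiplied by $n$}
\label{tab}
\centering
\begin{tabular}{|l|r|r|r|r|}
\hline
Observations per cell, $\rho$ & $0.25$ & $0.5$ & $1$ & $2$\\ \hline
Best calibrated estimator, worst $m$: $V(\rho)$ & $0.102$ & $-0.062$ & $-0.213$ & $-0.327$\\ \hline
Submodel MLE, uniform $m$: $V_0(\rho)$ & $0.343$ & $0.216$ & $0.026$ & $-0.192$\\ \hline
Submodel MLE, simulation in \cite{Sheena} & -- & $0.221$ & $0.029$ & $-0.190$\\ \hline
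\end{tabular}
\end{table}

\begin{itemize}
\item The limit $V_0$ is close to the simulated values already for $200$ cells.
\item At $\rho=0.5$ and $\rho=1$, the submodel MLE loses to the relative frequencies. For large tables with these ratios, another calibrated estimator wins at every $m$.
\item At $\rho=0.25$, every calibrated estimator loses at some $m$ once the table is large.
\end{itemize}

\noindent
--\textit{Example 2}--\\
In \cite{Sheena}, knowledge of the probability of a single cell is called solid, and this case is excluded from the corollary on the second-order term. Let $I=2$ and $J_1=1$, so that only one cell probability $c_1$ is known. Then $\rho_1=\infty$, and
\[
n\Delta_n\longrightarrow-\frac{1-c_1}2+c_1V(\rho_2).
\]
\begin{itemize}
\item If $c_1\le1/2$, the limit is negative for every $\rho_2>0$.
\item If $c_1>1/2$, it is positive for small $\rho_2$. For $c_1=0.9$ and $\rho_2=0.25$ it is about $0.042$. Thus even solid knowledge cannot always be imposed without loss.
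\end{itemize}

\section{Calibration and divergence}
For the conjugate loss $D[m:d]$, the chain rule shows that rescaling the groups of an estimate to the totals $c_i$ never increases the loss. Corollary \ref{coro_threshold}(a) shows that for the loss $D[d:m]$ there is no substitute for this operation in large sparse tables. No map from the relative frequencies to calibrated tables, whether or not it is a projection, keeps the risk from increasing somewhere. Randomization does not help, because the loss is convex in $d$.

The results have three limitations. The lower bound concerns estimators that reproduce the sums exactly, and it does not apply to estimators that only move towards them. The proof uses a fixed number of disjoint groups, so it does not cover overlapping restrictions, such as the knowledge of both margins of a table. Finally, the constant $M$ in \eqref{estimator} comes from a compactness argument. We give no numerical value for it or for $n_0$, and no rate of convergence in \eqref{main}.

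\section*{Appendix}
The first lemma uses the notation of Section \ref{sec:lower}, with $\bar S=E_x[S]=\sum_{j=1}^J\mu(x_j)$.

\begin{lemma}
\label{lem_posterior}
Let $k\to\infty$ and $J=O(k)$, and let $h=o(k)$ be an integer. The following hold uniformly over count vectors $x$ with total $k$.
\begin{enumerate}
\item[(a)] For large $k$, the $\eta_j$ are finite and $0\le k\Gamma\le C(1+h^2/k)$, where $C$ depends only on the bound for $J/k$.
\item[(b)] If $h=O(\sqrt k)$, then $k\Gamma=\dfrac{kh^2}{2\bar S^2}\var(\gamma)+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first bound the moments of $Y\triangleq S/\bar S$. Let $W\sim Q_r$ with $r\ge1$. Chernoff's bound, \eqref{cgf}, and the inequality $t-\log(1+t)\ge t^2/\{2(1+|t|)\}$ give
\[
P(|W/e-r|\ge y)\le2\exp\Bigl(-\frac{y^2}{2(r+y)}\Bigr)\qquad(y>0).
\]
Put $\xi=W-\mu(r)$ and recall that $|\mu(r)-er|\le e$. Integrating the tail bound, we obtain $E[\xi^2e^{|t\xi|}]\le Cre^{Crt^2}$ for $|t|\le t_0$, where $C$ and $t_0$ are absolute constants. Hence $E[e^{t\xi}]\le1+Crt^2e^{Crt^2}\le e^{2Crt^2}$. For $r=0$, the moments $a^a\le e^aa!$ show that the moment generating function is finite near zero, so $E[e^{t\xi}]\le e^{Ct^2}$ there. As $J=O(k)$, we have $k\le\bar S\le Ck$ and, after decreasing $t_0$ if necessary,
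\begin{equation}
\label{mgf_S}
E_x\bigl[e^{t(S-\bar S)}\bigr]\le e^{Ckt^2}\qquad(|t|\le t_0).
\end{equation}
In particular, $Q_x(Y<1/2)\le e^{-k/C}$.

The weighted inequality of the arithmetic and geometric means gives $S\ge\prod_{x_j\ge1}(W_j/\hp_j)^{\hp_j}$. Since $E_x[W_j^{-x_j}]=x_j^{-x_j}$, it follows that $E_x[S^{-k}]\le k^{-k}$. So $E_x[Y^{-a}]\le C^a$ for $0\le a\le k$. Now let $a=o(k)$ have either sign. On $\{Y\ge1/2\}$ we use $|\log Y|\le2|Y-1|$ and \eqref{mgf_S}. On $\{Y<1/2\}$ we use the Cauchy--Schwarz inequality. For large $k$ this yields
\begin{equation}
\label{mom_Y}
E_x[Y^a]\le2e^{Ca^2/k}+C^{|a|}e^{-k/C}\le3e^{Ca^2/k}.
\end{equation}
Also $E_x[Y^{-h}]\ge1$ by Jensen's inequality, because $y^{-h}$ is convex for every integer $h$.

(a) These bounds give $\log E_x[L^2]\le C(1+h^2/k)$. In particular the $\eta_j$ are finite. For any $s_j>-x_j$, the variational inequality for the divergence and Jensen's inequality give
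\[
\sum_js_j\eta_j-\log E_x\bigl[e^{\sum_js_jU_j}\bigr]\le E_x[L\log L]\le\log E_x[L^2].
\]
Choose $s_j=x_j(e^{\eta_j}-1)$. By \eqref{cgf}, the left-hand side becomes $\sum_jx_j(e^{\eta_j}-1-\eta_j)$. This is at least $k\Gamma$, because $\log y\le y-1$. Jensen's inequality gives $\Gamma\ge0$.

(b) We argue along an arbitrary sequence of count vectors. Put $\theta\triangleq-h/\bar S=O(k^{-1/2})$. Under $Q_x$ we have $Y-1=O_P(k^{-1/2})$, and hence
\[
-h\log Y-\theta(S-\bar S)=-h\{\log Y-(Y-1)\}\longrightarrow0
\]
in probability. By \eqref{mgf_S} and \eqref{mom_Y}, both $Y^{-h}$ and $e^{\theta(S-\bar S)}$ have bounded fourth moments. So their difference tends to zero in mean square. Both have mean at least one. Therefore $E_x[(L-L')^2]\to0$, where $L'\triangleq e^{\theta S}/E_x[e^{\theta S}]$. By \eqref{moments}, the variables $\sqrt{x_j}\,U_j$ are orthonormal under $Q_x$. With $\eta_j'\triangleq E_x[L'U_j]$, Bessel's inequality gives
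\begin{equation}
\label{bessel}
\sum_jx_j(\eta_j-\eta_j')^2\longrightarrow0 .
\end{equation}

Let $\gamma_t(r)$ be the covariance of $U$ and $W$ under the law proportional to $e^{tw}Q_r(dw)$. Since $L'$ is a product, $\eta_j'=\int_0^\theta\gamma_t(x_j)\,dt$. We claim that $\gamma_t(r)-\gamma(r)\to0$ uniformly for $1\le r\le k$ and $|t|\le|\theta|$. By passing to subsequences, it suffices to treat two cases. If $r$ is constant, the claim follows from \eqref{moments} and continuity at $t=0$. In the other case $r\to\infty$, and $t\sqrt r$ converges to a finite limit $\tau$. By \eqref{cgf} and $W=ere^U$, the pair $(\sqrt r\,U,\ \xi/\sqrt r)$ converges in law under $Q_r$ to $(N,eN)$, with $N$ standard normal. The first component has variance one. Each exponential moment of the second is bounded for large $r$. So the tilted moments that define $\gamma_t(r)$ converge. Exponential tilting does not change the covariance of a normal vector, hence $\gamma_t(r)\to e$. Since $\gamma(r)\to e$ as well, the claim follows.

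As $k\theta^2$ is bounded, the claim and \eqref{bessel} give $\sum_jx_j\{\eta_j-\theta\gamma(x_j)\}^2\to0$. In particular $\max_j|\eta_j|\to0$. With $\bar\eta=\sum_j\hp_j\eta_j$, Taylor's formula now gives
\[
k\Gamma=\Bigl(\frac12+o(1)\Bigr)\sum_jx_j(\eta_j-\bar\eta)^2=\frac{k\theta^2}2\var(\gamma)+o(1).\qedhere
\]
\end{proof}

The second lemma uses the notation of Section \ref{sec:upper}.

\begin{lemma}
\label{lem_lln}
Let $\phi\in\mathcal F$ and $0<\rho<\infty$.
\begin{enumerate}
\item[(a)] The map $G\mapsto[\phi]_G$ is continuous on $\mathcal G_\rho$, and the numbers $[\one_r]_G$, $r\ge1$, determine $G$.
\item[(b)] For all $k\ge1$ and all $p$, we have $E_k\av{\ell^2}\le J/k$. If $k\to\infty$, $J=O(k)$, and $G_k\triangleq\sum_jp_j\delta_{kp_j}$ converges weakly to $G$, then $\av\phi\to[\phi]_G$ in mean square.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N$ be either $1+\mathrm{Poi}(\lambda)$, or $1+\mathrm{Bin}(k-1,\lambda/k)$ with $\lambda\le k$. In both cases $E[N]\le1+\lambda$ and $E[1/N]\le1/\lambda$. Since $y^2\le e^y+e^{-y}-2$,
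\begin{equation}
\label{ell_bound}
E[\ell(N,\lambda)^2]\le1/\lambda .
\end{equation}
This has three consequences for the function $\lambda\mapsto E[\phi(N,\lambda)]$. It is bounded in absolute value by $C(1+\lambda^{-1/2})$. As $\lambda\to\infty$, it tends to the value assigned at $\infty$, uniformly in $k$. On compact subsets of $(0,\infty)$, its binomial version converges uniformly to its Poisson version, because the laws converge in total variation and the second moments are bounded. The Poisson version is continuous on $(0,\infty]$.

If $\int\lambda^{-1}dG\le C$, the interval $(0,\varepsilon)$ contributes $O(\sqrt\varepsilon)$ to the integral of $1+\lambda^{-1/2}$. This proves the continuity in (a). The numbers $(r-1)!\,[\one_r]_G$ are the moments of the measure $e^{-\lambda}G(d\lambda)$ on $(0,\infty)$, which has an exponential moment. So they determine this measure, and hence $G$.

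For (b), size biasing gives
\[
E_k\av\phi=\int E\bigl[\phi(1+\mathrm{Bin}(k-1,\lambda/k),\lambda)\bigr]\,G_k(d\lambda),\qquad\int\lambda^{-1}\,dG_k=J/k .
\]
By the preceding remarks, $E_k\av\phi\to[\phi]_G$. The same formula for $\ell^2$, together with \eqref{ell_bound}, gives $E_k\av{\ell^2}\le J/k$. Deleting an observation from cell $j$ changes $\sum_{j'}x_{j'}\phi(x_{j'},\lambda_{j'})$ by $(\phi+\nabla\phi)(x_j,\lambda_j)$, and $|\phi+\nabla\phi|\le C(1+|\ell|)$. By the Efron--Stein inequality \cite[Section 3.1]{BLM}, the variance of $\av\phi$ is at most $k^{-1}E_k\av{(\phi+\nabla\phi)^2}=O(1/k)$.
\end{proof}

\end{document}
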